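# Which Logics Allow Assumption-Based Argumentation to Be Represented by Disjunctive Logic Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heyninck and Arieli represented disjunctive logic programs by assumption-based argumentation frameworks, and asked whether frameworks over an arbitrary propositional logic can be translated back into logic programs. We answer this question for finite frameworks without preferences, using their semantics, which are the standard ones on flat frameworks. A polynomial-time translation into disjunctive programs exists iff the consequence problem of the logic is in $\Sigma_2^p\cap\Pi_2^p$. In that case a single program captures the complete, grounded, preferred, semi-stable and stable extensions. For non-trivial structural logics with a disjunction that respects reasoning by cases, we characterize modular translations: the strict and the defeasible assumptions can be translated separately, with boundedly many shared atoms per variable, iff the logic is finite-valued. The optimal number of shared atoms per variable is asymptotically the logarithm of the number of truth values. If the logic also has a conjunction and the nondeterministic strong exponential time hypothesis holds, the same logarithm is the number of binary disjunctions per variable that a polynomial-time translation needs.

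## 1 Introduction

Assumption-based argumentation (ABA) [2] and logic programming (LP) are closely connected. Caminada and Schulz [4] translated normal programs into flat, rule-based ABA frameworks and back, matching 3-valued stable models with complete extensions. Heyninck and Arieli [16] carried the first direction over to disjunctive logic programs (DLPs), by adding resolution and reasoning by cases (RBC) to the core logic of the frameworks. They also showed that this extension fails for 3-valued stable models.

The other direction was left open. An ABA framework may be based on any propositional logic [15], and Section 4 of [16] asks whether such frameworks can be translated into logic programs, anticipating that disjunctive ones may not suffice. We therefore study the following question: *For which core logics can ABA be represented by disjunctive logic programs, and what does the representation cost?*

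We give three answers, all for finite frameworks without preferences. As in [16], extensions need not be closed, which makes no difference for flat frameworks.

1. A polynomial-time translation exists exactly for the logics whose consequence problem is in $\Sigma_2^p\cap\Pi_2^p$. The 3-valued correspondences that fail from DLP to ABA then hold from ABA to DLP. For logics in coNP, such as classical logic, they are one-to-one (Theorem 1).
2. Suppose that the logic is non-trivial and structural, and has a disjunction that respects RBC. Let $v$ be its number of truth values, possibly infinite. If a strict part with $n$ variables is translated separately from the defeasible part, then $(\log_2 v+o(1))\,n$ shared atoms are necessary and sufficient for finite $v$, and $O(n)$ atoms do not suffice otherwise (Theorem 2). The lower bound is unconditional, and also holds for programs with nested expressions or aggregates.
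3. If the logic also has a conjunction, then under the nondeterministic strong exponential time hypothesis, $v$ also determines how much disjunction any polynomial-time translation needs, whether modular or not (Theorem 3).

The second result turns a familiar device into a characterization. Section 6 of [16] represents a four-valued variable $p$ by two atoms $p^+,p^-$. Among logics that reason by cases, a modular translation with a fixed number of such atoms per variable exists only for the finite-valued ones.

**The structure of the paper.** Section 2 fixes the definitions. Section 3 presents the translation and proves its correctness. Section 4 treats modular translations, and Section 5 treats the amount of disjunction. Section 6 discusses related work and concludes.

**Relations with previous work.** For stable extensions alone, a polynomial translation is to be expected from the $\Sigma_2^p$-completeness of DLP [8], and Ji and Strass [19] give one for default and autoepistemic logic. The new part of Theorem 1 is that one program preserves the ordered set of complete extensions. Its proof adapts the saturation technique of Eiter and Gottlob [8] to three values, using a program of Przymusinski [24] as a component. We know of no earlier counterpart of Theorems 2 and 3. The standard techniques in their proofs are credited in Section 6.

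## 2 Preliminaries

All logarithms are to base 2.

### 2.1 Assumption-Based Argumentation

**Definition 1.** A *logic* $\mathfrak L=\langle\mathcal L,\vdash\rangle$ consists of a propositional language, with variables $p_1,p_2,\dots$ and finitely many connectives, and a reflexive, monotonic and transitive relation between finite sets of formulas and formulas. An infinite set entails $\phi$ if some finite subset does. A set is *consistent* if it does not entail every formula. Two sets are *equivalent* if each entails all members of the other.

- $\mathfrak L$ is *structural* if $\Gamma\vdash\phi$ implies $h(\Gamma)\vdash h(\phi)$ for every substitution $h$.
- A connective $\vee$ is a *disjunction* if $\Gamma,\alpha\vee\beta\vdash\phi$ holds iff both $\Gamma,\alpha\vdash\phi$ and $\Gamma,\beta\vdash\phi$ hold.
- A connective $\wedge$ is a *conjunction* if $\Gamma\vdash\alpha\wedge\beta$ holds iff both $\Gamma\vdash\alpha$ and $\Gamma\vdash\beta$ hold.
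- $\mathfrak L$ is an *RBC-logic* if it is structural, has a disjunction, and is non-trivial, that is, $p_1\nvdash p_2$.

**Definition 2.** A *matrix* is an algebra for $\mathcal L$ with a set of designated values. A *countermodel* of $\Gamma\vdash\phi$ is a valuation in a matrix that designates all of $\Gamma$ but not $\phi$. A matrix is *sound* if it contains no countermodel of a valid consequence.

The *number of truth values* $v(\mathfrak L)$ is the least $m$ such that every invalid consequence has a countermodel in a sound matrix with at most $m$ values. If there is no such $m$, then $v(\mathfrak L)=\infty$. Otherwise $\mathfrak L$ is *finite-valued*.

Since there are finitely many connectives, a finite-valued logic is determined by finitely many matrices of size at most $v(\mathfrak L)$. Every RBC-logic has $v(\mathfrak L)\ge2$.

**Definition 3** ([15, 16]). An *assumption-based framework* (ABF) is a tuple $\langle\mathfrak L,\Gamma,\Lambda,-\rangle$. Here $\Gamma$ (the *strict* assumptions) and $\Lambda\neq\emptyset$ (the *defeasible* assumptions) are finite sets of formulas, and $-\psi$ is a finite set of *contraries* for each $\psi\in\Lambda$. For $\Delta\subseteq\Lambda$ let
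$$\Delta^+=\{\psi\in\Lambda\mid \Gamma,\Delta\vdash\phi\text{ for some }\phi\in-\psi\}.$$
The ABF is *flat* if no $\Gamma\cup\Delta$ entails a member of $\Lambda\setminus\Delta$.

Unlike [16], we do not require $\Gamma$ to be consistent or disjoint from $\Lambda$, so a translation need not check its input.

A set $\Delta$ defends $\psi$ if every set that attacks $\psi$ meets $\Delta^+$. By monotonicity, this says that $\psi\notin(\Lambda\setminus\Delta^+)^+$. The usual semantics thus take the following form.

**Definition 4.** A set $\Delta\subseteq\Lambda$ is a *complete extension* if $\Delta\cap\Delta^+=\emptyset$ and $\Delta=\Lambda\setminus(\Lambda\setminus\Delta^+)^+$. A complete extension is *grounded* if it is minimal, *preferred* if it is maximal, *semi-stable* if $\Delta\cup\Delta^+$ is maximal, and *stable* if $\Delta\cup\Delta^+=\Lambda$. Its *labeling* assigns $\mathsf t$ to $\Delta$, $\mathsf f$ to $\Delta^+$, and $\mathsf u$ to the other assumptions.

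Equivalently, $\Delta$ is stable iff $\Delta^+=\Lambda\setminus\Delta$. We compare 3-valued assignments pointwise by the information order $\le_i$, in which $\mathsf u<_i\mathsf t$ and $\mathsf u<_i\mathsf f$. We write $U(\cdot)$ for the set of elements with value $\mathsf u$. Inclusion of complete extensions is the same as $\le_i$ on their labelings.

### 2.2 Disjunctive Logic Programs

**Definition 5.** A DLP $\pi$ is a finite set of rules
$$b_1,\dots,b_j,{\sim}c_1,\dots,{\sim}c_k\rightarrow d_1\vee\dots\vee d_l\qquad(l\ge1)$$
over atoms. It is *normal* if $l=1$ in every rule. The *reduct* $\pi^M$ deletes the rules with some $c_i\in M$, and deletes the negated atoms from the other rules. A set $M$ is a *stable model* if it is a minimal model of $\pi^M$.

A 3-valued interpretation is a pair $(X,Y)$ with $X\subseteq Y$. The atoms in $X$ are true, those in $Y\setminus X$ are undefined, and the others are false.

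**Definition 6** ([24]). A pair $(X,Y)$ is a *3-valued stable model* of $\pi$ if:

- (S1) $X$ is a minimal model of $\pi^Y$;
- (S2) $Y$ is minimal among the models of $\pi^X$ that contain $X$.

It is *M-stable* if it is $\le_i$-maximal among these models, and *L-stable* if $Y\setminus X$ is minimal [9].

This restates the definition in [16, 24]. Indeed, the models of the 3-valued reduct with respect to $(X,Y)$ are the pairs $X'\subseteq Y'$ with $X'\models\pi^Y$ and $Y'\models\pi^X$, and (S1) and (S2) express minimality among them.

## 3 Representation of ABA by DLP

A program for an ABF contains an atom $r_\psi$ for each $\psi\in\Lambda$, and may contain auxiliary atoms. For an interpretation $M$, let $\ell_M(\psi)=M(r_\psi)$.

**Definition 7.** A program is *stably faithful* to an ABF if the sets $\{\psi\mid r_\psi\in M\}$, for its stable models $M$, are exactly the stable extensions. It is *faithful* if $M\mapsto\ell_M$ maps its 3-valued stable models onto the complete labelings and, for all such models $M,M'$:

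- (F1) $M<_iM'$ iff $\ell_M<_i\ell_{M'}$;
- (F2) $U(M)\subsetneq U(M')$ iff $U(\ell_M)\subsetneq U(\ell_{M'})$;
- (F3) $M$ is two-valued iff $\ell_M$ is.

A faithful program is *one-to-one* if this map is injective.

For a faithful program, the $\le_i$-minimal, M-stable, L-stable and stable models therefore correspond to the grounded, preferred, semi-stable and stable extensions, respectively.

**Example 1.** Over classical logic, let $\Gamma=\{p\vee q\}$ and $\Lambda=\{\neg p,\neg q\}$, with $-\neg p=\{p\}$ and $-\neg q=\{q\}$. The complete extensions are $\emptyset$, $\{\neg p\}$ and $\{\neg q\}$. The program $\{\rightarrow p\vee q\}$ has only two 3-valued stable models, and it misses the grounded extension. So we cannot simply read the translation of [16] backwards.

### 3.1 The Translation

The first ingredient is a program that selects 3-valued assignments by an unsatisfiability test.

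**Definition 8.** Let $R$, $R'=\{r'\mid r\in R\}$ and $Z$ be disjoint finite sets of atoms, and let $F$ be a set of clauses over them. Using new atoms $w,e,a_0,a_1,a_2$, the program $\Pi(F)$ consists of:

1. ${\sim}r'\rightarrow r$ and ${\sim}r\rightarrow r'$, for $r\in R$;
2. $b_1,\dots,b_j\rightarrow d_1\vee\dots\vee d_l\vee w$, for each clause $\neg b_1\vee\dots\vee\neg b_j\vee d_1\vee\dots\vee d_l$ of $F$;
3. $w\rightarrow z$, for $z\in Z$;
4. ${\sim}w\rightarrow e$, and $r,r'\rightarrow e$ for $r\in R$;
5. $\rightarrow a_0\vee a_1\vee a_2$, and ${\sim}a_{i+1}\rightarrow a_i$ for each $i$ modulo 3;
6. $w\rightarrow a_i\vee e$, for $i=0,1,2$.

For $\rho:R\to\{\mathsf t,\mathsf f,\mathsf u\}$ let $[\rho]=\{r\mid\rho(r)=\mathsf t\}\cup\{r'\mid\rho(r)=\mathsf f\}$. We say that $\rho$ *refutes* $F$ if no set $[\rho]\cup Z'$ with $Z'\subseteq Z$ satisfies $F$.

The interpretation $M_\rho$ gives $r$ the value $\rho(r)$ and gives $r'$ the opposite value, where $\mathsf u$ is its own opposite. It makes $Z\cup\{w,a_0,a_1,a_2\}$ true. It makes $e$ false if $\rho$ is two-valued, and undefined otherwise.

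The second ingredient is a certificate of completeness. Suppose that the consequence problem is in $\Sigma_2^p\cap\Pi_2^p$. Then the correct answer to a consequence query has a certificate of polynomial length that can be checked in coNP, and the incorrect answer has none. We pad the certificates for a given ABF to a common length.

For $\ell:\Lambda\to\{\mathsf t,\mathsf f,\mathsf u\}$, put $In=\ell^{-1}(\mathsf t)$ and $Out=\ell^{-1}(\mathsf f)$. A *record* $c\in\{0,1\}^L$ lists an answer and a certificate for each query
$$\Gamma,\Theta\vdash\phi\qquad(\Theta\in\{In,\ \Lambda\setminus Out\},\ \phi\text{ a contrary}).$$
The pair $(\ell,c)$ is *valid* if all the certificates are correct and the listed answers give $Out=In^+$ and $In=\Lambda\setminus(\Lambda\setminus Out)^+$. Thus $\ell$ has a valid record iff it is a complete labeling.

Storing $c$ in two-valued atoms would make the models for different records $\le_i$-incomparable. The third ingredient avoids this.

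**Definition 9.** Let $\lambda=|\Lambda|$. The set $R$ consists of the atoms $r_\psi$ and of *registers* $R_0,\dots,R_\lambda$, where $R_j=\{r_{j,i,b}\mid 1\le i\le L,\ b\in\{0,1\}\}$. Let $d=\lambda-|U(\ell)|$ be the *level* of $\ell$. The assignment $\rho_{\ell,c}$ is defined as follows:

- $r_\psi$ has value $\ell(\psi)$;
- the registers $R_j$ with $j<d$ are entirely true, and those with $j>d$ are entirely undefined;
- $r_{d,i,c_i}$ is true, while $r_{d,i,1-c_i}$ is undefined if $d<\lambda$ and false if $d=\lambda$.

**Example 2.** In Example 1, the extension $\emptyset$ has level 0 and keeps its record in $R_0$. The other two extensions have level 2. They keep their records in $R_2$ and make all of $R_0$ true, which only adds information to the assignment for $\emptyset$.

Given the ABF and $\rho$, it is in coNP to decide whether $\rho=\rho_{\ell,c}$ for a valid pair. Hence we can build in polynomial time a Boolean circuit $C$ such that this holds iff $C([\rho],z)=0$ for all strings $z$. Let $F$ be the usual clauses that describe the gates of $C$ and state that its output is 1. Let $Z$ consist of the atoms for $z$ and for the gates. The program *induced* by the ABF is $\Pi(F)$.

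### 3.2 Proof of Correctness

**Lemma 1.** *The 3-valued stable models of $\Pi(F)$ are exactly the interpretations $M_\rho$ such that $\rho$ refutes $F$.*

*Proof.* Write $\pi=\Pi(F)$ and $A=\{a_0,a_1,a_2\}$.

The rules (5) alone have no 3-valued stable model [24]. Indeed, (S1) gives $X\ne\emptyset$, and (S2) gives $Y=X\cup\{a_i\mid a_{i+1}\notin X\}$. Up to rotation there are three cases.

- If $X=\{a_0\}$, then $Y=\{a_0,a_1\}$, so $a_1\notin X$ is a fact of the reduct by $Y$.
- If $X=\{a_0,a_1\}$, then $Y=X$, and $\{a_1\}$ is a smaller model of that reduct.
- If $X=A$, then $\{a_1\}$ is again a smaller model.

Now let $(X,Y)$ be a 3-valued stable model of $\pi$. Suppose that $w\notin X$ or $e\in X$. Then $e\in Y$, by (4). So the rules (6) remain satisfied however $X$ and $Y$ are changed on $A$. The atoms of $A$ occur only in (5) and (6), hence $(X\cap A,Y\cap A)$ satisfies (S1) and (S2) for (5). This is impossible, so $w\in X$ and $e\notin X$. By (3) and (6), $Z\cup A\subseteq X$. By (4), $X$ contains no pair $r,r'$.

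Let $s\in R\cup R'$, and let $\bar s$ be its partner. We claim that $s\in Y$ iff $\bar s\notin X$. If $\bar s\notin X$, then $s$ is a fact of $\pi^X$. If $\bar s\in X$, then $s\notin X$, and every rule of $\pi^X$ with $s$ in its head also has $w$ there. So $Y\setminus\{s\}$ is a model of $\pi^X$ that contains $X$, and (S2) gives $s\notin Y$. This proves the claim.

Consequently, $r$ and $r'$ have opposite values. By (4) and (S2), $e\in Y$ iff some $r$ is undefined. Hence $(X,Y)=M_\rho$ for some $\rho$.

It remains to determine when $M_\rho=(X,Y)$ is stable. By inspection, $X\models\pi^Y$ and $Y\models\pi^X$. Condition (S2) holds, since each atom of $Y\setminus X$ is a fact of $\pi^X$ or follows from such facts by (4).

For (S1), let $X'\subseteq X$ be a model of $\pi^Y$. It contains $[\rho]$, by (1). If $w\in X'$, then (3) and (6) give $X'=X$. If $w\notin X'$, then $[\rho]\cup(X'\cap Z)$ satisfies $F$, by (2). Conversely, if $[\rho]\cup Z'$ satisfies $F$, then $[\rho]\cup Z'\cup A$ is a model of $\pi^Y$ properly contained in $X$. So (S1) holds iff $\rho$ refutes $F$. ∎

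**Lemma 2.** *If the assignments that refute $F$ are exactly the $\rho_{\ell,c}$ with $(\ell,c)$ valid, then $\Pi(F)$ is faithful. If each complete labeling has a unique valid record, then $\Pi(F)$ is one-to-one.*

*Proof.* By Lemma 1, $M\mapsto\ell_M$ is onto the complete labelings, and it is injective when records are unique. The map $\rho\mapsto M_\rho$ preserves and reflects $\le_i$, inclusion of undefined sets, and two-valuedness. So it suffices to check (F1)–(F3) for assignments $\rho=\rho_{\ell,c}$ and $\rho'=\rho_{\ell',c'}$, of levels $d$ and $d'$.

Suppose that $d<d'$. The registers below $d$ are true in both assignments. The register $R_d$ has only the values $\mathsf t,\mathsf u$ in $\rho$, and is true in $\rho'$. The higher registers are undefined in $\rho$. Thus $\rho\le_i\rho'$ on the registers. It follows that $\ell<_i\ell'$ implies $\rho<_i\rho'$, and that $U(\ell')\subsetneq U(\ell)$ implies $U(\rho')\subsetneq U(\rho)$.

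Conversely, $\rho<_i\rho'$ implies $\ell\le_i\ell'$, and $U(\rho')\subsetneq U(\rho)$ implies $U(\ell')\subseteq U(\ell)$. In both cases $|U(\rho')|<|U(\rho)|$. Since this number depends only on the level, $d\ne d'$, and the relation between the labelings is strict.

Finally, $\rho$ is two-valued iff $d=\lambda$. ∎

We can now prove the main result of this section.

**Theorem 1.** *For every logic $\mathfrak L$, the following are equivalent:*

- *(a) The consequence problem of $\mathfrak L$ is in $\Sigma_2^p\cap\Pi_2^p$.*
- *(b) ABFs over $\mathfrak L$ have a polynomial-time translation into faithful DLPs.*
- *(c) ABFs over $\mathfrak L$ have a polynomial-time translation into stably faithful DLPs.*

*If the consequence problem is in coNP, the programs in (b) can be made one-to-one.*

*Proof.* Lemma 2 shows that (a) implies (b), and (b) implies (c) by (F3).

Assume (c). The existence of a stable model with prescribed values on some atoms is in $\Sigma_2^p$ [8]. Hence so is the question whether a given set is a stable extension.

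Now $\Gamma\vdash\phi$ iff $\emptyset$ is stable in the ABF with strict part $\Gamma$ and a single assumption whose contrary is $\phi$. For $\Gamma\ne\emptyset$, we have $\Gamma\nvdash\phi$ iff $\Gamma$ is stable in the ABF with empty strict part and $\Lambda=\Gamma$, in which every assumption has the contrary $\phi$. An empty $\Gamma$ can be replaced by a fixed theorem, and if there are no theorems then it entails nothing. This proves (a).

If the problem is in coNP, non-consequence has polynomially checkable witnesses. Certify non-consequence by the lexicographically least witness. Certify consequence by the all-zero string, which is accepted iff there is no witness. These certificates are unique and can be checked in coNP. ∎

**Example 3.** Classical logic, Gödel logic, S5 with local consequence, and all finite-valued logics are in coNP. Their ABFs therefore have one-to-one faithful translations, in which the grounded extension corresponds to a least 3-valued stable model. Intuitionistic logic is PSPACE-complete [26], so it has no polynomial-time stably faithful translation unless $\mathrm{PSPACE}=\Sigma_2^p$.

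## 4 Modular Representations

The program of Section 3 is compiled from the whole framework. Translations between non-monotonic formalisms are usually expected to treat strict and defeasible knowledge separately [14, 18], so that either part can be replaced without translating the other again. We now determine when this is possible.

### 4.1 The Size of the Interface

**Definition 10.** A *modular translation for $n$ variables* consists of a set $I$ of atoms, the *interface*, and two maps. The first assigns a program $\sigma(\Gamma)$ to each finite set $\Gamma$ of formulas over $p_1,\dots,p_n$. The second assigns a program $\tau(\Lambda,-)$, containing the atoms $r_\psi$, to each defeasible part, over any variables. We require that:

- $\sigma(\Gamma)$ and $\tau(\Lambda,-)$ have only atoms of $I$ in common;
- their union is stably faithful to $\langle\mathfrak L,\Gamma,\Lambda,-\rangle$.

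We write $s_{\mathfrak L}(n)$ for the least size of an interface, or $\infty$ if no finite interface suffices.

The maps need not be computable, and each part may use any number of private atoms. Representing each variable by a fixed number of shared atoms requires $s_{\mathfrak L}(n)=O(n)$. We shall show that, for an RBC-logic, $s_{\mathfrak L}(n)/n$ tends to $\log v(\mathfrak L)$.

**Note 1.** The lower bound uses only one property of DLPs. Call a class of programs *local* if each rule comes with a relation "$H$ satisfies the rule relative to $M$", for $H\subseteq M$, such that:

- the relation depends only on the atoms that occur in the rule;
- $M$ is stable iff $M$ satisfies all the rules relative to $M$, and no proper subset of $M$ does.

DLPs are local, with satisfaction of the reduct as the relation. So are programs with constraints, nested expressions or aggregates, under the reducts of Ferraris [11] or of Faber, Pfeifer and Leone [10].

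### 4.2 Proof of the Characterization

We start with the upper bound.

**Lemma 3.** *If $v(\mathfrak L)=m<\infty$, there are modular translations with $|I|\le n\log m+O(1)$. They are computable in time polynomial in $n$ and the input size, and they produce one-to-one faithful DLPs.*

*Proof.* Let $\mathfrak L$ be determined by $\mu$ matrices of size at most $m$. Code a matrix, together with values for $p_1,\dots,p_n$, by a string $u$ of $\lceil\log(\mu m^n)\rceil$ bits. Code the values of the other variables of the defeasible part by a string $u'$.

Let $G_\Gamma(u)$ be a circuit that outputs 1 iff $u$ codes a valuation that designates $\Gamma$. Then $(u,u')$ is a countermodel of $\Gamma,\Theta\vdash\phi$ iff $G_\Gamma(u)=1$ and $(u,u')$ codes a valuation that designates $\Theta$ but not $\phi$.

Use the unique certificates from the proof of Theorem 1, with countermodels as witnesses. The certificate for consequence is correct iff no $(u,u')$ is a countermodel. A certificate $y$ for non-consequence is correct iff, for every $(u,u')$, this string is a countermodel when it equals $y$ and is not one when it precedes $y$.

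In both conditions, $\Gamma$ enters only through the bit $G_\Gamma(u)$. So there is a polynomial-size circuit $C$, depending only on $n$ and $(\Lambda,-)$, such that $\rho$ encodes a valid pair iff
$$C([\rho],u,u',G_\Gamma(u))=0\quad\text{for all }u,u'.$$

Let $g$ be a new atom. Let $F_1$ be the clauses expressing $g=G_\Gamma(u)$, and let $F_2$ be those expressing $C([\rho],u,u',g)=1$, with disjoint gate atoms. By Lemma 2, $\Pi(F_1\cup F_2)$ is faithful and one-to-one.

Put in $\sigma(\Gamma)$ the rules (2) for $F_1$ and the rules (3) for the gate atoms of $F_1$. Put all the other rules in $\tau(\Lambda,-)$. The parts share only $g$, $w$ and the atoms of $u$. ∎

For the lower bound, we first show that an interface can distinguish only a limited number of strict parts.

**Lemma 4.** *Let $\mathfrak L$ be structural, and let $\Gamma_1,\dots,\Gamma_N$ be pairwise inequivalent, non-empty, consistent finite sets over $p_1,\dots,p_n$. Every modular translation into a local class of programs, with $|I|=s$, satisfies $N\le2^{s+2^s}$.*

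*Proof.* Let $\Phi=\bigcup_i\Gamma_i$. Let $\Lambda$ contain a new variable $q_\phi$ for each $\phi\in\Phi$, with $-q_\phi=\{\phi\}$, and write $\tau=\tau(\Lambda,-)$.

Take a non-empty $\Gamma\subseteq\Phi$. Substituting a member of $\Gamma$ for the new variables shows that $\Gamma,\Theta\vdash\phi$ iff $\Gamma\vdash\phi$, for all $\Theta\subseteq\Lambda$ and $\phi\in\Phi$. So the ABF with strict part $\Gamma$ has the unique stable extension
$$E(\Gamma)=\{q_\phi\mid\Gamma\nvdash\phi\}.$$
The sets $E(\Gamma_i)$ are pairwise distinct. The ABF with strict part $\Gamma_i$ is also flat: if $\Gamma_i,\Theta\vdash q_\phi$ with $q_\phi\notin\Theta$, then a substitution shows that $\Gamma_i$ entails every formula.

Choose a stable model $M_i$ of $\sigma(\Gamma_i)\cup\tau$. Its *profile* consists of $M_i\cap I$ and the family
$$\mathcal H_i=\{H\cap I\mid H\subseteq M_i,\ H\text{ satisfies }\sigma(\Gamma_i)\text{ relative to }M_i\}.$$
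There are at most $2^{s+2^s}$ profiles. We show that if $M_i$ and $M_j$ have the same profile, then $i=j$.

Let $B$ consist of $I$ and the atoms of $\tau$. For sets $P,Q$ that agree on $I$, put
$$P\bowtie Q=(P\cap B)\cup(Q\setminus B).$$
This set agrees with $P$ on the atoms of $\tau$, and with $Q$ on the atoms of every $\sigma(\Gamma)$. Hence $M=M_i\bowtie M_j$ satisfies $\sigma(\Gamma_j)\cup\tau$ relative to itself.

Suppose that $H\subseteq M$ also satisfies this program relative to $M$. The set $H\setminus(B\setminus I)$ witnesses $H\cap I\in\mathcal H_j=\mathcal H_i$. So some $H_i\subseteq M_i$ agrees with $H$ on $I$ and satisfies $\sigma(\Gamma_i)$ relative to $M_i$.

Then $H\bowtie H_i\subseteq M_i$ satisfies $\sigma(\Gamma_i)\cup\tau$ relative to $M_i$, so it equals $M_i$. Therefore $H\cap B=M\cap B$. Now $M_j\bowtie H\subseteq M_j$ satisfies $\sigma(\Gamma_j)\cup\tau$ relative to $M_j$, so it equals $M_j$. Therefore $H\setminus B=M\setminus B$, and $H=M$.

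Thus $M$ is a stable model of $\sigma(\Gamma_j)\cup\tau$. It agrees with $M_i$ on the atoms $r_\psi$, so $E(\Gamma_j)=E(\Gamma_i)$ and $i=j$. ∎

Next we show that truth values give rise to many inequivalent strict parts. This is where reasoning by cases is used. A *prime theory* is a set $T$ of formulas, closed under $\vdash$, such that $\alpha\vee\beta\in T$ iff $\alpha\in T$ or $\beta\in T$.

**Lemma 5.** *In an RBC-logic, if $\Gamma\nvdash\phi$, then some prime theory contains $\Gamma$ but not $\phi$.*

*Proof.* Let $T\supseteq\Gamma$ be maximal with $T\nvdash\phi$. By transitivity, it is closed under $\vdash$. If $\alpha,\beta\notin T$, then $T,\alpha\vdash\phi$ and $T,\beta\vdash\phi$. Hence $T,\alpha\vee\beta\vdash\phi$, and so $\alpha\vee\beta\notin T$. Conversely, both $\alpha$ and $\beta$ entail $\alpha\vee\beta$, since $\alpha\vee\beta$ entails itself. ∎

**Lemma 6.** *Let $\mathfrak L$ be an RBC-logic, and let $m$ be an integer with $2\le m\le v(\mathfrak L)$. There are a prime theory $T$ and a number $n_0$ with the following property. For every $k\ge2$ there are $W\ge\max(2,\,m^k/(km))$ formulas $\theta_1,\dots,\theta_W$ over $p_1,\dots,p_{n_0+k}$, and substitutions $h_1,\dots,h_W$, such that*
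$$h_j(\theta_i)\in T\quad\text{iff}\quad i\ne j.$$

*Proof.* Choose $\Gamma\nvdash\phi$ with no countermodel in a sound matrix of size less than $m$. Let $T$ be given by Lemma 5.

A *context* $C(x)$ is a formula that may contain an additional variable $x$. Write $\alpha\preceq\beta$ if $C(\alpha)\in T$ implies $C(\beta)\in T$ for every context $C$. This is a preorder. Its symmetric part is a congruence, as one sees by replacing the arguments of a connective one at a time. The context $x$ shows that $T$ is a union of congruence classes.

Consider the matrix of these classes, with the classes inside $T$ designated. Every valuation in it is induced by a substitution, so it is sound by structurality. The valuation that sends each variable to its class is a countermodel of $\Gamma\vdash\phi$. Hence there are at least $m$ classes.

Choose pairwise non-congruent formulas $\alpha_1,\dots,\alpha_m$, numbered so that $\alpha_a\preceq\alpha_b$ implies $a\le b$. For each $a>b$, choose a context $C_{ab}$ with
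$$C_{ab}(\alpha_a)\in T\qquad\text{and}\qquad C_{ab}(\alpha_b)\notin T.$$
Let $n_0$ be such that the variables of these contexts, other than $x$, are among $p_1,\dots,p_{n_0}$.

For $f:\{1,\dots,k\}\to\{1,\dots,m\}$, let $h_f$ replace each $p_{n_0+i}$ by $\alpha_{f(i)}$ and fix the other variables. Let $\mathcal F$ be a largest family of such functions with the same sum $\sum_if(i)$. There are at most $km$ possible sums, so $|\mathcal F|\ge m^k/(km)$. Also $|\mathcal F|\ge2$, since $k$ functions have sum $k+1$.

For distinct $f,g\in\mathcal F$, some $i$ has $f(i)>g(i)$. Put $\eta_{fg}=C_{f(i)g(i)}(p_{n_0+i})$. Then $h_f(\eta_{fg})\in T$ and $h_g(\eta_{fg})\notin T$. Define
$$\theta_g=\bigvee_{f\in\mathcal F\setminus\{g\}}\eta_{fg}.$$
Since $T$ is prime, $h_f(\theta_g)\in T$ for $f\ne g$, and $h_g(\theta_g)\notin T$. ∎

**Corollary 1.** *In the situation of Lemma 6, there are at least $2^{W-1}$ pairwise inequivalent, non-empty, consistent finite sets over $p_1,\dots,p_{n_0+k}$.*

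*Proof.* For $J\subseteq\{1,\dots,W\}$, let $\Gamma_J=\{\theta_i\mid i\in J\}$. If $j\notin J$, then $h_j(\Gamma_J)\subseteq T$ and $h_j(\theta_j)\notin T$, so $\Gamma_J\nvdash\theta_j$ by structurality. The $2^W-2\ge2^{W-1}$ non-empty proper subsets $J$ give the required sets. ∎

The characterization now follows.

**Theorem 2.** *Let $\mathfrak L$ be an RBC-logic. Then $s_{\mathfrak L}(n)=O(n)$ iff $\mathfrak L$ is finite-valued. More precisely:*

- *(a) If $v(\mathfrak L)=m<\infty$, then*
$$n\log m-\log n-O(1)\ \le\ s_{\mathfrak L}(n)\ \le\ n\log m+O(1).$$
- *(b) If $v(\mathfrak L)=\infty$, then $s_{\mathfrak L}(n)/n\to\infty$.*

*The upper bound is attained by polynomial-time translations into one-to-one faithful DLPs. The lower bounds hold for every local class of programs, even if stable faithfulness is required only for flat ABFs with a consistent strict part.*

*Proof.* The upper bound is Lemma 3. Let $m$ be any integer with $2\le m\le v(\mathfrak L)$, and apply Lemma 6 with $k=n-n_0$. By Corollary 1 and Lemma 4, an interface of size $s$ satisfies
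$$2^{s+1}\ge s+2^s\ge W-1\ge W/2.$$
Hence $s\ge(n-n_0)\log m-\log(nm)-2$. This gives (a). Since $m$ is arbitrary when $v(\mathfrak L)=\infty$, it also gives (b). The ABFs used in Lemma 4 are flat and have consistent strict parts. ∎

**Example 4.** Classical logic needs, asymptotically, one shared atom per variable. Gödel logic and S5 are RBC-logics that are not finite-valued, by the arguments of Gödel [13] and Dugundji [7]. They have polynomial-time faithful translations, but no modular translation with boundedly many shared atoms per variable.

### 4.3 Limits of the Characterization

Theorem 2 is specific to disjunctive heads, and to modularity between the two parts of a framework. Say that a modular translation works *formula by formula* if $\sigma(\Gamma)=\bigcup_{\gamma\in\Gamma}\sigma(\{\gamma\})$ and the programs for distinct formulas share only atoms of $I$.

**Proposition 1.** *For every RBC-logic, a modular translation needs $|I|\ge2^{n-O(\log n)}$ if (a) it produces normal programs, or (b) it works formula by formula.*

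*Proof.* We use the notation of Lemma 4. Corollary 1, with $m=2$, provides $N$ sets $\Gamma_i$ with $\log N\ge2^{n-O(\log n)}$.

(a) List $M_i$ so that each atom is derived from earlier ones by a rule of the reduct. Keep the subsequence of atoms in $I$, marking each with the part, $\sigma$ or $\tau$, that supplied its rule. There are at most $(2s+1)^s$ marked sequences.

Suppose that $M_i$ and $M_j$ give the same sequence. Then $M=M_i\bowtie M_j$ is a model of $(\sigma(\Gamma_j)\cup\tau)^M$. By induction along the sequence, each of its atoms is derivable in this reduct: an atom marked $\tau$ is derived as in $M_i$, and one marked $\sigma$ as in $M_j$. The remaining atoms of $M$ are then derivable in their own parts. So $M$ is stable, and $i=j$ as before. Thus $s\log(2s+1)\ge\log N$, which gives the bound.

(b) Suppose that $M_i\cap I=M_j\cap I$. Let $M$ extend $M_i$ by the atoms of $M_j$ that are private to the programs $\sigma(\{\gamma\})$ with $\gamma\in\Gamma_j\setminus\Gamma_i$. Then $M$ satisfies $\sigma(\Gamma_i\cup\Gamma_j)\cup\tau$ relative to itself.

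Any $H\subseteq M$ that does so contains $M_i$, because $M_i$ is stable. It therefore agrees with $M_j$ on $I$. It also contains the added atoms, since otherwise deleting the missing ones from $M_j$ would contradict the stability of $M_j$.

So $M$ is stable, and $E(\Gamma_i\cup\Gamma_j)=E(\Gamma_i)$. By symmetry, $E(\Gamma_i)=E(\Gamma_j)$, so $i=j$. Thus $s\ge\log N$. ∎

**Note 2.** The disjunction in the logic cannot be omitted from Theorem 2. Take a language with one binary connective $\cdot$, and call a formula *linear* if no variable occurs in it twice. Let $\alpha\equiv\beta$ if both are non-linear, or both are linear with the same variables. Put $\Gamma\vdash\phi$ iff $\phi\equiv\gamma$ for some $\gamma\in\Gamma$. This logic is structural and non-trivial.

It is not finite-valued. In a matrix with at most $m$ values, every valuation identifies two of $p_1,\dots,p_{m+1}$, so their product takes the value of a non-linear formula. Hence the invalid consequence $p_1\cdot p_1\vdash p_1\cdots p_{m+1}$ has no countermodel in a sound matrix of that size.

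Yet $s_{\mathfrak L}(n)\le n+3$. In the proof of Lemma 3, let the $n+1$ bits of $u$ name one of the $2^n$ classes of formulas over $p_1,\dots,p_n$, or say "none of these". Let $G_\Gamma(u)=1$ iff $\Gamma$ has no member in a class named by $u$. A witness for $\Gamma,\Theta\nvdash\phi$ is the string $u$ describing $\phi$, provided that $G_\Gamma(u)=1$ and $\Theta\nvdash\phi$.

## 5 Beyond Modular Translations

The lower bounds of Section 4 are unconditional, but they concern modular translations and use frameworks of exponential size. We now show that $v(\mathfrak L)$ also governs arbitrary polynomial-time translations, under a standard hypothesis.

**Definition 11.** The *number of cases* of a DLP is the product of the sizes of the heads of its rules.

Thus a program with $d$ binary disjunctions and otherwise normal rules has $2^d$ cases.

The *strong exponential time hypothesis* (SETH) [17] states that for every $\varepsilon>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. Its *nondeterministic* version (NSETH) [5] makes the same statement about nondeterministic algorithms for unsatisfiability.

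**Lemma 7.** *Let $\mathfrak L$ be an RBC-logic with a conjunction, and let $1\le c<v(\mathfrak L)$. There is an $\varepsilon>0$ such that the following holds for every fixed $\kappa$. A $\kappa$-CNF formula $\chi$ with $\nu$ variables can be converted in polynomial time into $\Gamma,\phi$ with $n$ variables, so that $c^n=O(2^{(1-\varepsilon)\nu})$, and $\Gamma\vdash\phi$ iff $\chi$ is unsatisfiable.*

*Proof.* Choose an integer $m$ with $c<m\le v(\mathfrak L)$, and take $T,n_0$ from Lemma 6. Put $b=\lfloor\log(m^k/(km))\rfloor$. As $k$ grows, $(n_0+k)/b$ tends to $1/\log m$. So we can fix $k$ and $\varepsilon>0$, independently of $\kappa$, such that $b\ge1$ and
$$c^{(n_0+k)/b}\le2^{1-\varepsilon}.$$
Index $2^b$ of the formulas and substitutions of Lemma 6 by the strings $a\in\{0,1\}^b$.

Split the variables of $\chi$ into $\lceil\nu/b\rceil$ blocks of size $b$, padding the last block. For block $j$, take copies $\theta^j_a$ of these formulas over a separate set of $n_0+k$ variables. Intuitively, $\theta^j_a$ says that block $j$ does not have the assignment $a$.

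Consider a clause of $\chi$ that meets the blocks $j_1,\dots,j_l$. For each tuple $a_1,\dots,a_l$ of assignments to these blocks that falsifies the clause, put
$$\theta^{j_1}_{a_1}\vee\dots\vee\theta^{j_l}_{a_l}$$
in $\Gamma$. There are at most $2^{b\kappa}$ such tuples per clause. Let
$$\phi=\bigvee_j\bigwedge_a\theta^j_a .$$
The construction takes polynomial time, and $n\le\lceil\nu/b\rceil(n_0+k)$ gives the bound on $c^n$.

Suppose that the block assignments $(a_j)_j$ satisfy $\chi$. Let $h$ act on the $j$-th copy of the variables as $h_{a_j}$ acts on the originals. Then $h(\theta^j_a)\in T$ iff $a\ne a_j$. Every falsifying tuple differs from $(a_j)_j$ in some block, so $h(\Gamma)\subseteq T$. Every conjunction in $h(\phi)$ has a conjunct outside $T$, so $h(\phi)\notin T$. Hence $\Gamma\nvdash\phi$.

Conversely, suppose that $\Gamma\nvdash\phi$. By Lemma 5, some prime theory $T'$ contains $\Gamma$ but not $\phi$. For each $j$ there is then an $a_j$ with $\theta^j_{a_j}\notin T'$. If $(a_j)_j$ falsified a clause, the corresponding member of $\Gamma$ would be a disjunction of formulas outside $T'$. So $(a_j)_j$ satisfies $\chi$. ∎

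**Theorem 3.** *Let $\mathfrak L$ be an RBC-logic with a conjunction, and let $n$ denote the number of variables in the input.*

- *(a) If $v(\mathfrak L)=m<\infty$, there is a polynomial-time stably faithful translation whose programs consist of normal rules and at most $n\log m+O(1)$ binary disjunctions. They have $O(m^n)$ cases.*
- *(b) Assume NSETH, and let $1\le c<v(\mathfrak L)$. No polynomial-time stably faithful translation into DLPs keeps the number of cases below $c^n$ times a polynomial in the input size.*

*Proof.* (a) Code a matrix and the values of all $n$ variables by a string $u$ of $n\log m+O(1)$ bits. Let $y$ consist of the bits of a two-valued labeling, which are the atoms $r_\psi$, and the bits of its record. As in Lemma 3, there is a polynomial-size circuit $C$, now with $\Gamma$ built in, such that $y$ is valid iff $C(y,u)=0$ for all $u$.

We apply two-valued saturation [8]. The program contains:

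- ${\sim}y_i'\rightarrow y_i$ and ${\sim}y_i\rightarrow y_i'$, for each bit of $y$;
- $\rightarrow u_i\vee u_i'$, $\ w\rightarrow u_i$ and $w\rightarrow u_i'$, for each bit of $u$;
- negation-free normal rules that evaluate $C$, with one atom for each value of each gate;
- a rule deriving $w$ from the atom for output 0, and the rule ${\sim}w\rightarrow w$.

A stable model selects some $y$ and contains $w$. It therefore consists of the atoms for $y$, the atom $w$, all $u_i,u_i'$, and their consequences. This set is a minimal model of its reduct iff every choice of one atom from each pair $u_i,u_i'$ derives $w$, that is, iff $y$ is valid.

(b) Suppose that such a translation exists. Given $\chi$, construct $\Gamma,\phi$ by Lemma 7. Form the ABF with strict part $\Gamma$ and a single assumption $\psi$, one of the variables already present, whose contrary is $\phi$. Let $\pi$ be its translation. Then $\chi$ is unsatisfiable iff $\pi$ has a stable model without $r_\psi$.

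Guess such a set $M$ and check that $M\models\pi^M$. For each choice of one atom from every head of $\pi^M$, compute the least model of the resulting program. Each of these sets is a model of $\pi^M$, and every model of $\pi^M$ contains one of them. So $M$ is stable iff none of them is a proper subset of $M$.

This takes polynomial time per case. The whole algorithm runs in nondeterministic time $2^{(1-\varepsilon)\nu}$ times a polynomial, with $\varepsilon$ independent of $\kappa$. This contradicts NSETH. ∎

Under NSETH, then, such a logic has a polynomial-time translation with $O(n)$ binary disjunctions and otherwise normal rules iff it is finite-valued. Lemma 7 also has a consequence that does not mention argumentation.

**Corollary 2.** *Assume SETH, and let $\mathfrak L$ be an RBC-logic with a conjunction. If $1\le c<v(\mathfrak L)$, then consequence in $\mathfrak L$ cannot be decided in time $c^n$ times a polynomial in the input size. Hence truth tables achieve the optimal base when $\mathfrak L$ is finite-valued, and no constant base suffices otherwise.*

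*Proof.* Such an algorithm, composed with the reduction of Lemma 7, would contradict SETH. ∎

## 6 Related Work and Conclusion

We have characterized the core logics whose finite ABFs can be represented by disjunctive programs in polynomial time and, among RBC-logics, those for which this can be done modularly with a linear interface. Together with [16], the results show an asymmetry. The passage from DLP to ABA given there preserves only the two-valued correspondence, whereas the passage from ABA to DLP can preserve all five semantics considered here.

Earlier translations from ABA to LP concern frameworks given by explicit Horn-like rules. Caminada and Schulz [4] treat flat frameworks. Rapberger, Ulbricht and Toni [25] treat non-flat ones under stable and set-stable semantics, using negation as failure in rule heads. Lehtonen, Wallner and Järvisalo [22] give answer set encodings of individual reasoning tasks. These translations do not use auxiliary structure to decide consequence in a general logic, since derivability in their frameworks is forward chaining.

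Definition 10 follows the separation of strict and defeasible knowledge used by Gottlob [14] and Janhunen [18], and adds a measure of what the two parts share. Representing a many-valued variable by several signed atoms is an established technique; see Arieli and Denecker [1]. The proof of Lemma 4 is a cut-and-paste argument of the kind used in communication complexity [21].

The quotient in Lemma 6 is the standard reduction of a matrix by its Leibniz congruence [6]. The role of disjunction there parallels that of congruence distributivity in universal algebra [20]. Caleiro, Marcelino and Rivieccio [3] characterize finite-valuedness by properties of the consequence relation itself. Theorems 2 and 3 characterize it, for narrower classes of logics, by the resources that a representation needs.

The grouping of variables in Lemma 7 is standard in exponential-time lower bounds [23], and Traxler [27] showed that the cost of constraint satisfaction grows with the size of the domain. Here the domain has to be extracted from an arbitrary RBC-logic. The stability test in Theorem 3 is close to the test of Fichte and Szeider [12] for programs that are nearly normal.

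Several questions remain. We have not treated preferences, or the semantics of non-flat frameworks that require closed sets of assumptions. Our interfaces depend only on the number of variables, and interfaces that also name common subformulas would be natural for logics given by non-deterministic matrices. Finally, Theorem 2 leaves an additive gap of $\log n$ for finite-valued logics, and does not determine the growth of $s_{\mathfrak L}(n)$ for the others.
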